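# One Prompt Instead of a Mixture: Sharp Bounds for Constrained Optimization by Local Rewrites

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed system prompt must meet several thresholds at once. Primal–dual analyses of prompt search instead certify an average of iterates, and they assume that text embeds in a space where the problem is concave. We determine what can be guaranteed for the prompts themselves, without convexity. Suppose that a rewrite closes a fraction $\rho$ of the optimality gap of any weighted score and changes each metric by at most $\delta$. With $m$ constraints, the best mixture of $k$ prompts falls short of the unrestricted optimum by

$$\Theta\!\left(\delta\,\min\left\{\frac1\rho,\ \sqrt{\frac{\log(2m/k)}{\rho k}}\right\}\right)$$

in the worst case, for all $k$ up to a constant fraction of $m$. A feedback rule with no step size attains the bound for a single prompt in $O(\rho^{-1}\log(2/\rho))$ rewrites, given the target reward. We also find the exact pool size at which the dependence on $\rho$ disappears. It is $\lceil(m+1)/2\rceil$, half the number given by Carathéodory's theorem.

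## 1 Introduction

A collection of prompts can meet every budget on average while each of its members breaks one. One prompt may call too many tools and another may escalate too often. An operator who deploys a single prompt needs a guarantee for that prompt.

CAPO (Dong et al., 2026) searches for such a prompt. It keeps a finite pool, asks a language model to improve a weighted score, and adapts the weights to the measured residuals. Its analysis bounds the primal–dual gap of an averaged point in a surrogate space where every Lagrangian is strongly concave. That point need not correspond to any text. The analysis therefore leaves open when weighted rewriting yields one feasible prompt, and what a small pool costs.

We answer both questions using only the effect of a rewrite on the measured metrics. Our contributions are:

- **A sharp finite-pool law.** We give matching bounds on the error of the best $k$ prompts. Bounds based on the range of the metrics scale as $\delta/\rho$ and are trivial for one prompt. The correct scale is $\delta/\sqrt\rho$ (§5).
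- **An exact pool-size threshold.** With $\lceil(m+1)/2\rceil$ prompts the error is at most $\delta/2$, even if rewrites improve at no guaranteed rate. With fewer, the worst-case error diverges as $\rho\to0$ for fixed $\delta$ (§5).
- **A feedback rule for one prompt.** Weighting each metric by a power of its current violation attains the optimal single-prompt error (§4). CAPO's accumulated multipliers can remain at the trivial scale forever (§3.2).

## 2 Related Work

**Automatic prompt optimization.** Textual gradients (Pryzant et al., 2023) and reflective evolution (Agrawal et al., 2025) improve prompts through model-written edits. SPLICE views the search as a walk on an edit graph under a penalized score (Acharya et al., 2026). CAPO adds explicit thresholds and derives a contraction property for rewrites from its surrogate assumptions. We start from that property and dispense with the surrogate.

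**Nonconvex constrained learning.** Lagrangian reductions return mixtures, which can be reduced to $m+1$ members (Agarwal et al., 2018; Cotter et al., 2019). Guarantees for one iterate use closeness to a strongly convex problem (Elenter et al., 2024) or differentiability and gradient domination (Montenegro et al., 2024). Stooke et al. (2020) add proportional feedback to damp multiplier oscillations. Our rule combines the polynomial potential of Cesa-Bianchi and Lugosi (2003) with a Frank–Wolfe recursion (Clarkson, 2010). It applies to arbitrary sets of prompts.

**Sparse mixtures.** For $d$ metrics of range $W$, the optimal error of a $k$-term mixture is of order $W\min\{1,\sqrt{\log(2d/k)/k}\}$ (Grønlund et al., 2019; Reis and Rothvoss, 2022). We adapt their sparsification by partial coloring, and we use random sign matrices for lower bounds as in Klein and Young (2015). Starr (1969) and Cassels (1975) replace the diameter of a set by finer measures of nonconvexity. Our structural theorem bounds measures of this kind from local improvability alone.

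**Local moves and concentration.** Exchanges give concentrated roundings for matroids (Chekuri et al., 2010). Contracting Markov chains concentrate at the scale $\delta/\sqrt\rho$ (Ollivier, 2009). Our rewriter may be adversarial and has neither structure. Our threshold theorem extends the one-budget edge walk of Ravi and Goemans (1996), using an elementary fact about polytope skeleta in the spirit of Dobbins (2015).

## 3 Threshold-Constrained Search with Local Rewrites

### 3.1 Problem Formulation

Let $\mathcal P$ be a finite set of prompts with reward $R$, costs $C_1,\dots,C_m$, and thresholds $\tau_1,\dots,\tau_m$. Put $d=m+1\ge2$ and

$$F(p)=\bigl(R(p),-C_1(p),\dots,-C_m(p)\bigr)\in\mathbb R^d,\qquad K=\operatorname{conv}F(\mathcal P).$$

A *mixture* draws a prompt at random for each request, so its mean metric vector lies in $K$. A *$k$-mixture* uses at most $k$ prompts. A target $x\in\mathbb R^d$ is *attainable* if $x\le y$ coordinatewise for some $y\in K$. The *shortfall* of a mixture with mean $y$ is

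$$\max_i\,(x_i-y_i)_+ .$$

The main target is $x^\star=(R^\star,-\tau)$, where $R^\star$ is the best reward of any feasible mixture. Shortfall $\varepsilon$ then means that every threshold holds up to $\varepsilon$ and the reward is at least $R^\star-\varepsilon$.

Given a prompt $p$ and weights $w\in\mathbb R^d_+$, the rewriter returns a child $p^+$. The weights $(1,\lambda)$ give CAPO's Lagrangian up to a constant. The child may be random and may depend on the history. Expectations in the following conditions are conditional on that history.

**R1 (Gap contraction).** For some $\rho\in(0,1]$ and all $p,w$,

$$\mathbb E\langle w,F(p^+)-F(p)\rangle\ \ge\ \rho\,\max_{p'\in\mathcal P}\langle w,F(p')-F(p)\rangle .$$

**R2 (Local effect).** Every possible child satisfies $\|F(p^+)-F(p)\|_\infty\le\delta$.

R1 is the contraction derived by Dong et al., here with zero residual and for all nonnegative weights. R2 plays the role of their bound on rewrite displacements.

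Let $\mathcal E_k(d,\rho,\delta)$ be the supremum, over all such instances and attainable targets, of the least shortfall of a $k$-mixture.

### 3.2 Limits of Accumulated Multipliers

Applying R1–R2 to coordinate weights shows that each metric has range at most $\delta/\rho$. Every prompt therefore has shortfall at most $\delta/\rho$. CAPO need not improve on this scale. Starting from $\lambda_0=\mathbf 1$, it retains the $k_1$ highest-scoring prompts and adds $\beta(C-\tau)$, evaluated at the best prompt, to its multipliers. The result is clipped to $[0,\lambda_{\max}]^m$.

**Proposition 3.1 (Persistent oscillation).** *Fix $\beta>0$, $\lambda_{\max}\ge2$ and $k_1\ge1$. For arbitrarily small $\rho$ there is an instance with $m=2$, satisfying R1–R2 for some $\delta>0$, in which one prompt attains $x^\star$ exactly, yet every prompt that CAPO evaluates has shortfall at least $\delta/(60k_1\rho)$.*

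The accumulated multipliers lag the residuals by a quarter turn, and the pool circles the target. Appendix A.7 gives the construction.

## 4 RPS: Residual-Power Search

RPS computes its weights from the current residuals. Set $q=2\ln(2d)$.

> **Algorithm 1 (RPS).** Input: prompt $p_0$, target $x$, pool size $k$, horizon $T$.
>
> 1. Fill the pool with $k$ copies of $p_0$.
> 2. Repeat $T$ times:
>    - Let $y$ be the average of $F$ over the pool and $r=(x-y)_+$. Stop if $r=0$.
>    - Set $w_i=r_i^{\,q-1}$ for every $i$.
>    - Replace a uniformly chosen member of the pool by its child under $w$.
> 3. Return the uniform mixture on the pool.

For $k=1$ the output is a single prompt. The guarantee needs only progress toward the target, and it tolerates a residual $\eta\ge0$:

$$\mathbb E\langle w,F(p^+)-F(p)\rangle\ \ge\ \rho\,\langle w,x-F(p)\rangle-\eta\|w\|_1\qquad\text{for all }p,w. \tag{1}$$

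R1 implies (1) with $\eta=0$ for every attainable $x$.

**Theorem 4.1 (Last-iterate guarantee).** *Assume (1) and R2; here $\mathcal P$ may be infinite. If $T\ge(k/\rho)\ln(k/\rho)$, the shortfall $s_T$ of RPS satisfies*

$$\mathbb E\,s_T^2\ \le\ \frac{4e\,\delta^2\ln(2d)}{\rho k}+\frac{3e\,\eta^2}{\rho^2}.$$

The horizon does not depend on $m$, and no constraint qualification is needed. For example, if edits to an $n$-clause prompt have $\delta=O(1/n)$ and $\rho=\Omega(1/n)$, one prompt reaches shortfall $O(\sqrt{\ln(2d)/n})$. The range bound is then only a constant.

Under R1, an unknown $R^\star$ can be handled by bisection, since $|R^\star-R(p_0)|\le\delta/\rho$. Let $\varepsilon$ be twice the square root of the bound above. A run at any reward level below $R^\star$ has shortfall at most $\varepsilon$ with probability at least $3/4$. Success is observable, so repetition amplifies this probability. Testing $O(\ln(2k/\rho))$ levels gives shortfall $2\varepsilon$ for $x^\star$.

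## 5 Sharp Analysis of Finite Pools

Throughout, $c$ and $C$ denote positive absolute constants. The structural result is that an optimal mixture never needs widely separated members.

**Theorem 5.1 (Concentrated mixtures).** *Under R1–R2, every attainable target $x$ admits a mixture with mean $y\ge x$ such that*

$$\operatorname{Var}F_i\le\frac{\delta^2}{\rho}\ \text{ for all }i,\qquad \|F(p)-y\|_\infty\le5\delta\sqrt{\frac{\ln(2d)}{\rho}}\ \text{ for all }p\text{ in its support}.$$

For $x=x^\star$, this mixture is exactly feasible and optimal, and each of its prompts is nearly so. The variance bound has no dependence on $d$, which yields the sharp logarithm in the main theorem.

**Theorem 5.2 (Finite-pool law).** *For all $\rho\in(0,1]$ and $\delta>0$, let*

$$B_k=\delta\,\min\left\{\frac1\rho,\ \sqrt{\frac{\ln(2d/k)}{\rho k}}\right\}.$$

*Then $\mathcal E_k\le CB_k$ for $1\le k\le d$. Conversely, $\mathcal E_k\ge cB_k$ for $1\le k\le cd$, and also for $k=1$ and every $m\ge2$.*

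The alignment measurements of Dong et al. test the sign of progress and do not estimate its rate. This suggests a weaker condition, which R1 implies.

**R0 (No spurious optima).** If $p$ does not maximize $\langle w,F\rangle$, some possible child has a strictly larger score.

**Theorem 5.3 (Pool-size threshold).**

1. *Under R0 and R2, every attainable target admits a $\lceil d/2\rceil$-mixture with shortfall at most $\delta/2$.*
2. *If $k<d/2$, then $\displaystyle\mathcal E_k\ge\frac{\delta}{9\sqrt\rho}\left(\frac1{2k}-\frac1d\right)$.*

Thus $\mathcal E_k/\delta$ stays bounded as $\rho\to0$ if and only if $k\ge(m+1)/2$. For a single prompt, the sign of progress suffices with one constraint and fails with two.

The last result bounds the search cost. It applies to any method whose parents and outputs come from $p_0$ and previously returned children.

**Proposition 5.4 (Number of rewrites).** *For all $\rho,\delta$ and $1\le T\le cd$, there is an instance satisfying R1–R2 and an attainable target such that, after fewer than $T$ rewrites, every available mixture has shortfall at least*

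$$\frac{c\,\delta}{\rho}\min\left\{1,\sqrt{\frac{\ln(2d/T)}{T}}\right\}.$$

For $C\ln d\le k/\rho\le\sqrt d$, matching the accuracy of Theorem 4.1 therefore takes $\Omega(k/\rho)$ rewrites, even with an unlimited pool. RPS is within the factor $\ln(k/\rho)$ of this bound. Appendix A contains all proofs.

## 6 Limitations

We assume exact metric values. R1 and R2 are hypotheses about the rewriter that we have not tested on language models. They are not implied by the assumptions of Dong et al., who cap the multipliers and bound only a second moment of the displacement.

Theorems 5.1–5.3 concern the existence of good mixtures. RPS matches Theorem 5.2 up to constants for $k\le d^{0.99}$, but has $\ln(2d)$ in place of $\ln(2d/k)$ beyond that range. We do not bound the cost of finding the mixture in Theorem 5.3. The instance in Proposition 3.1 is scaled to $\beta$, so it does not exclude tuning $\beta$ for each instance.

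## 7 Conclusion

Under local, contracting rewrites, the worst-case price of deploying one prompt is governed by $\delta^2/\rho$, the squared effect of an edit relative to its progress. Feedback from the current residuals attains this price without convexity. Larger pools reduce it at the rate given by Theorem 5.2, and half of Carathéodory's number removes the dependence on the progress rate altogether.

# Appendix

## A Proofs

### A.1 Setup

Put $\sigma=\delta/\sqrt\rho$ and $H=eq=2e\ln(2d)$. Note that $q>2$ and $d^{2/q}\le e$. The gradient of $\|v\|_q^2$ is $2g(v)$, where $g(0)=0$ and

$$g(v)_i=\|v\|_q^{2-q}|v_i|^{q-1}\operatorname{sgn}v_i .$$

We have $\langle g(v),v\rangle=\|v\|_q^2$ and, by Hölder's inequality, $\|g(v)\|_1\le\sqrt e\,\|v\|_q$. Away from zero, the Hessian is at most $2(q-1)\|v\|_q^{2-q}\operatorname{diag}(|v_i|^{q-2})$. By Hölder's inequality, its quadratic form at $\xi$ is at most $2(q-1)\|\xi\|_q^2$. This gives the standard bound

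$$\|v+\xi\|_q^2\le\|v\|_q^2+2\langle g(v),\xi\rangle+H\|\xi\|_\infty^2. \tag{2}$$

On a suitable face of $K$, nonnegative weights can imitate any direction.

**Lemma A.1 (Efficient faces).** *For every attainable $x$ there are a face $Q$ of $K$, of dimension at most $d-1$, and a point $y\in Q$ with $y\ge x$, with the following property. For every nonempty face $Q'$ of $Q$, including $Q$, and every $v\in\mathbb R^d$, there are $w\ge0$ and $\theta>0$ such that:*

*(a) $\langle w,\cdot\rangle-\theta\langle v,\cdot\rangle$ is constant on $Q'$;*

*(b) every prompt with $F(p)\in Q'$ has a strictly larger $w$-score than every prompt with $F(p)\notin Q'$.*

*Proof.* Let $y$ maximize $\langle\mathbf 1,\cdot\rangle$ over $\{y\in K:y\ge x\}$. By linear programming duality, $y$ maximizes $\langle w^\circ,\cdot\rangle$ over $K$ for some $w^\circ\ge\mathbf 1$. Let $Q$ be the set of maximizers.

A face $Q'$ of $Q$ is a face of $K$, so it is the set of maximizers over $K$ of some $\langle a,\cdot\rangle$. For small $\theta'>0$, the vector $w^\circ+\theta'a$ is strictly positive and is maximized exactly on $Q'$. Since $\mathcal P$ is finite, $w=w^\circ+\theta'a+\theta v$ works for small $\theta>0$. ∎

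### A.2 Residual-Power Search

*Proof of Theorem 4.1.* Consider a round with residual $r\ne0$, and let $\xi$ be the change in $F$ at the rewritten member. The new residual satisfies $r'\le(r-\xi/k)_+$ coordinatewise. The weights are a positive multiple of $g(r)$, which is supported where $r=x-y$. Averaging (1) over the chosen member gives

$$\mathbb E\langle g(r),\xi\rangle\ge\rho\|r\|_q^2-\sqrt e\,\eta\|r\|_q .$$

Combine this with (2) and the inequality $2\sqrt e\,\eta\|r\|_q\le\rho\|r\|_q^2+e\eta^2/\rho$. We obtain

$$\mathbb E\|r'\|_q^2\le\Bigl(1-\frac\rho k\Bigr)\|r\|_q^2+\frac{e\eta^2}{\rho k}+\frac{H\delta^2}{k^2}.$$

This also holds after the algorithm stops. Iterating,

$$\mathbb E\,s_T^2\le e^{-\rho T/k}\|r_0\|_q^2+\frac{e\eta^2}{\rho^2}+\frac{H\delta^2}{\rho k}.$$

Coordinate weights in (1) give $\|r_0\|_\infty\le(\delta+\eta)/\rho$, so $\|r_0\|_q^2\le2e(\delta^2+\eta^2)/\rho^2$. The claim follows from $e^{-\rho T/k}\le\rho/k\le1$ and $2e\le H$. ∎

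### A.3 Concentrated Mixtures

*Proof of Theorem 5.1.* Take $Q$ and $y$ from Lemma A.1, and translate the metrics so that $y=0$. Let $V=F(\mathcal P)\cap Q$.

**Descent within the face.** Fix $z\in V$ and $v\in\mathbb R^d$. Apply R1 to the weights that Lemma A.1 gives for $Q'=Q$. Some possible child gains at least the expected amount. This gain is nonnegative, so the child's metric vector $z^+$ lies in $V$ by (b). By (a) and $0\in Q$,

$$\langle v,z^+-z\rangle\ge-\rho\langle v,z\rangle,\qquad\|z^+-z\|_\infty\le\delta .$$

Let $\Psi$ be a differentiable convex function with $\Psi(z+\xi)\le\Psi(z)+\langle\nabla\Psi(z),\xi\rangle+M\|\xi\|_\infty^2$. Take $v=-\nabla\Psi(z)$ and use convexity. For every $z\in V$, some $z^+\in V$ within distance $\delta$ satisfies

$$\Psi(z^+)\le(1-\rho)\Psi(z)+\rho\bigl(\Psi(0)+M\sigma^2\bigr). \tag{3}$$

Applied at a minimizer of $\Phi=\|\cdot\|_q^2$ on $V$, this shows $\min_V\Phi\le H\sigma^2$.

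**Separation.** Put $\Gamma=2H\sigma^2$ and

$$U=\{z\in V:\|z\|_\infty\le\sqrt\Gamma+\delta\}.$$

The set $U$ contains the minimizer of $\Phi$, and $\sqrt\Gamma+\delta\le5\sigma\sqrt{\ln(2d)}$. It suffices to find a distribution on $U$ with mean zero and all coordinate second moments at most $\sigma^2$.

Suppose there is none. Then the convex hull of $\{(z,(z_i^2)_i):z\in U\}$ is disjoint from $\{0\}\times(-\infty,\sigma^2]^d$. Strict separation gives $b\in\mathbb R^d$ and $\pi\in\mathbb R^d_+$ with

$$a(z):=\langle b,z\rangle+\sum_i\pi_i(z_i^2-\sigma^2)>0\qquad\text{for all }z\in U .$$

**Contradiction.** Let

$$t=\max_{z\in U}\frac{\Gamma-\Phi(z)}{a(z)}>0,$$

attained at $z$, and put $\Psi=\Phi+ta$. Then $\Psi\ge\Gamma$ on $U$, with equality at $z$. Also $\Phi(z)<\Gamma$, so every point of $V$ within distance $\delta$ of $z$ lies in $U$.

The function $\Psi$ is convex, with $M=H+t\|\pi\|_1$ and $\Psi(0)=-t\sigma^2\|\pi\|_1$. Hence $\Psi(0)+M\sigma^2=\Gamma/2$. By (3), some $z^+\in U$ has $\Psi(z^+)\le(1-\rho/2)\Gamma<\Gamma$, a contradiction. ∎

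### A.4 Sparsification

We use the partial coloring theorem of Lovett and Meka (2015). The exact form below follows from theirs by compactness.

*If $a_1,\dots,a_J\in\mathbb R^n$ and $c_1,\dots,c_J\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$, then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle a_j,\chi\rangle|\le c_j\|a_j\|_2$ for all $j$.*

*Proof of the upper bound in Theorem 5.2.* The bound $\delta/\rho$ was noted in §3.2. If $k<1280^2\ln^2(2d)$ and $k\le d$, then $\ln(2d)\le C\ln(2d/k)$, and Theorem 4.1 gives the claim. Assume from now on that $k\ge1280^2\ln^2(2d)$.

Take the mixture from Theorem 5.1, with weights $\alpha_j$ and vectors $z_j=F(p_j)-y$. These satisfy $\|z_j\|_\infty\le D:=5\sigma\sqrt{\ln(2d)}$. By Carathéodory's theorem in $\mathbb R^{2d}$, we may reduce the support to at most $2d+1$ points while preserving the first and second moment of every coordinate.

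**One step.** Suppose the support has size $n>k$ and $\sum_j\alpha_jz_{ji}^2\le2\sigma^2$ for all $i$. Let $I$ index the $\lceil n/2\rceil$ smallest weights, each of which is at most $2/n$. Apply partial coloring in $\mathbb R^I$ to:

- the vector $(\alpha_j)_j$, with threshold $0$;
- the $2d$ vectors $(\alpha_jz_{ji})_j$ and $(\alpha_jz_{ji}^2)_j$, with threshold $4\sqrt{\ln(128d/n)}$.

The hypothesis holds because $1+n/64\le n/32$. The two kinds of vectors in the second item have norms at most $2\sigma/\sqrt n$ and $2D\sigma/\sqrt n$.

After negating $\chi$ if necessary, at least $n/8$ of its coordinates equal $-1$. Replace $\alpha_j$ by $\alpha_j(1+\chi_j)$ for $j\in I$. The result is a probability vector with support at most $7n/8$. Writing $b(n)=\sqrt{\ln(128d/n)/n}$, each first moment changes by at most $8\sigma b(n)$, and each second moment by at most $8D\sigma b(n)$.

**Iteration.** Repeat until the support is at most $k$. Along any sequence of such steps,

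$$\sum b(n)\le b(k)\sum_{j\ge0}(7/8)^{j/2}\le16\,b(k).$$

Since $b(k)\le2\sqrt{\ln(2d)/k}$, each second moment increases in total by at most $128D\sigma b(k)\le\sigma^2$. The hypothesis of the step is therefore maintained. The final mean is within $128\sigma b(k)\le C\sigma\sqrt{\ln(2d/k)/k}$ of $y$ in every coordinate. ∎

### A.5 Half-Size Pools

**Lemma A.2.** *Every point $y$ of an $n$-dimensional polytope is a convex combination of at most $\lfloor n/2\rfloor+1$ points on its faces of dimension at most one.*

*Proof.* We use induction on $n$. The claim is trivial for $n\le1$. For $n\ge2$ we may assume that $y$ lies in the relative interior. For a boundary point $z$, let $z^*$ be the other boundary point on the line through $z$ and $y$. This map is continuous.

Choose a vertex $z_0$ and a facet $G$ containing $z_0^*$. Follow an edge path from $z_0$ to a vertex $z_1$ of $G$. We have $z_1^*\notin G$, because $y\notin G$. Let $z$ be the last point of the path with $z^*\in G$. Then $z^*$ is a limit of boundary points outside $G$, so it also belongs to a second facet. It therefore lies in a face of dimension at most $n-2$. Apply the induction hypothesis to $z^*$ and use $y\in[z,z^*]$. ∎

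*Proof of Theorem 5.3(1).* Take $Q$ and $y$ from Lemma A.1. Every vertex of $Q$ is the metric vector of a prompt. For an edge $Q'=[a,b]$, use the weights that Lemma A.1 gives for $v=b-a$.

Starting from a prompt at $a$, R0 gives a sequence of strictly improving children. It stays on the edge by (b), moves toward $b$ by (a), and ends at $b$ because $\mathcal P$ is finite. By R2, every point of the edge is within $\delta/2$ of a prompt.

Lemma A.2 expresses $y$ through at most $\lfloor(d-1)/2\rfloor+1=\lceil d/2\rceil$ points on vertices or edges of $Q$. Replacing each by a nearest prompt changes the mean by at most $\delta/2$. ∎

### A.6 Lower Bounds

Let $\Sigma_N$ be the probability simplex in $\mathbb R^N$. For $\gamma\in(0,1]$, fix a multiple $M$ of $N$ with $M\ge N/\gamma$, and let $G_{N,\gamma}=\Sigma_N\cap M^{-1}\mathbb Z^N$.

**Rounding.** For $a\in\Sigma_N$, the polytope $\{a'\in\Sigma_N:\lfloor Ma_i\rfloor\le Ma'_i\le\lceil Ma_i\rceil\}$ contains $a$ and has its vertices in the grid. Hence, for any $v$, some grid point $a'$ satisfies

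$$\langle v,a'\rangle\ge\langle v,a\rangle,\qquad\|a'-a\|_1\le\gamma,\qquad\operatorname{supp}a'\subseteq\operatorname{supp}a .$$

The *plain rewriter* on $G_{N,\gamma}$ rounds $(1-\gamma)z+\gamma e_i$, where $i$ maximizes $v_i$. It closes a fraction $\gamma$ of the gap, moves by at most $3\gamma$ in $\ell_1$, and adds at most one coordinate to the support.

The next lemma uses steps of order $\sqrt\gamma$ to make the same progress while avoiding the center of the simplex.

**Lemma A.3 (A hollow simplex).** *The set $S_{N,\gamma}=\{z\in G_{N,\gamma}:\|z\|_2^2\ge1/2\}$ contains all vertices of $\Sigma_N$. For every $z\in S_{N,\gamma}$ and $v\in\mathbb R^N$, some $z^+\in S_{N,\gamma}$ satisfies*

$$\|z^+-z\|_1\le9\sqrt\gamma,\qquad\langle v,z^+-z\rangle\ge\gamma\bigl(\max_iv_i-\langle v,z\rangle\bigr).$$

*Every convex combination of $k$ points of $S_{N,\gamma}$ has mass at least $1/2$ on some set of at most $k$ coordinates.*

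*Proof.* The first claim is clear. The last follows from $\max_iz_i\ge\|z\|_2^2$.

Let $a=(1-\gamma)z+\gamma e_i$, where $i$ maximizes $v_i$. This point has the required gain, and $\|a\|_2^2\ge1/2-\gamma$. Let $b$ be a vertex of $\{b\in\Sigma_N:\langle v,b\rangle\ge\langle v,a\rangle\}$ that maximizes $\langle a,\cdot\rangle$. Then $b$ has at most two nonzero coordinates, and $\langle a,b-a\rangle\ge0$.

Let $a'$ be the point of $[a,b]$ at Euclidean distance $\min\{2\sqrt\gamma,\|b-a\|_2\}$ from $a$. Let $z^+$ be its rounding, so that $\langle v,z^+\rangle\ge\langle v,a\rangle$. We check that $z^+\in S_{N,\gamma}$.

- If $a'=b$, then $z^+$ has at most two nonzero coordinates, so $\|z^+\|_2^2\ge1/2$.
- Otherwise $\|a'\|_2^2\ge\|a\|_2^2+4\gamma\ge1/2+3\gamma$, and rounding lowers the squared norm by at most $2\gamma$.

The vector $a'-a$ sums to zero and has at most two positive coordinates. Thus $\|a'-a\|_1\le2\sqrt2\,\|a'-a\|_2$, and

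$$\|z^+-z\|_1\le2\gamma+4\sqrt{2\gamma}+\gamma\le9\sqrt\gamma .\qquad∎$$

*Proof of Theorem 5.3(2).* Take $\mathcal P=S_{d,\rho}$ and $F(z)=-hz$, with $h=\delta/(9\sqrt\rho)$. Lemma A.3 gives R1–R2. The target $-h\mathbf 1/d$ is attainable. Every $k$-mixture has a coordinate of mass at least $1/(2k)$, so its shortfall is at least $h(1/(2k)-1/d)$. ∎

**Lemma A.4 (Sign embedding).** *There is an absolute constant $B\ge1$ such that, for integers $1\le L\le N$ and $d\ge NB^L$, some $A\in\{-1,1\}^{d\times N}$ satisfies*

$$\max_i(Av)_i\ge\tfrac13\sqrt{L/N}\,\|v\|_1\qquad\text{for all }v\in\mathbb R^N.$$

*Proof.* Split the coordinates into $L$ blocks of size at most $2N/L$, and let $a$ be a uniform sign vector. The sum $X=\langle a_b,v_b\rangle$ over block $b$ is symmetric, with $\mathbb EX^2=\|v_b\|_2^2$ and $\mathbb EX^4\le3\|v_b\|_2^4$. The Paley–Zygmund inequality gives $\Pr[X\ge\|v_b\|_2/2]\ge3/32$. By independence, with probability at least $\epsilon=(3/32)^L$,

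$$\langle a,v\rangle\ge\tfrac12\sum_b\|v_b\|_2\ge\tfrac13\sqrt{L/N}\,\|v\|_1 .$$

These events are half-spaces in $a$, a class of VC dimension $N+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), some set of $O(N\epsilon^{-1}\ln(2/\epsilon))\le NB^L$ sign vectors meets every half-space of probability at least $\epsilon$. Use these vectors as rows, with repetitions if needed. ∎

*Proof of the lower bound in Theorem 5.2.* Suppose $k\le d/(8B)$. Then

$$\ell=\left\lfloor\log_{2B}\frac d{4k}\right\rfloor\ge\max\{1,\ c\ln(2d/k)\}.$$

Set

$$n=\min\{\lceil\ell/k\rceil,\lfloor1/\rho\rfloor\},\qquad N=4kn,\qquad L=\min\{\ell,kn\},\qquad\gamma=n\rho\le1 .$$

Since $n\le\ell\le2^\ell$, we have $NB^L\le4k(2B)^\ell\le d$. Take $A$ from Lemma A.4 and define

$$\mathcal P=(S_{4k,\gamma})^n\subset\mathbb R^N,\qquad F(z)=-hAz,\qquad h=\frac{\delta}{9\sqrt\gamma}.$$

The gap of any weighted score is the sum of $n$ block gaps. The rewriter applies Lemma A.3 to the block with the largest gap. It closes at least a fraction $\gamma/n=\rho$ of the total and changes each metric by at most $\delta$.

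Let $u$ be uniform in every block. The target $-hAu$ is attainable. In each block, the mean $\bar z$ of a $k$-mixture has mass at least $1/2$ on a set where $u$ has mass at most $1/4$. Hence $\|\bar z-u\|_1\ge n/2$, and the shortfall is

$$h\max_i\bigl(A(\bar z-u)\bigr)_i\ \ge\ \frac h3\sqrt{\frac L{4kn}}\cdot\frac n2\ =\ \frac\delta{108}\sqrt{\frac L{\rho k}} .$$

Finally, $L\ge\min\{\ell,k/(2\rho)\}$, so this is at least $cB_k$. For $k=1$ and $3\le d<8B$, Theorem 5.3(2) gives $\mathcal E_1\ge\delta/(54\sqrt\rho)\ge cB_1$. ∎

*Proof of Proposition 5.4.* Suppose $T\le d/(8B)$. Take $N=4T$, $L=\min\{T,\lfloor\log_{2B}(d/4T)\rfloor\}$, and $A$ from Lemma A.4. Use the plain rewriter on $G_{N,\rho}$, with $p_0=e_1$, $F(z)=-hAz$, and $h=\delta/(3\rho)$. Then R1–R2 hold. The target is $F(u)$, where $u$ is uniform.

After fewer than $T$ rewrites, the available prompts together use at most $T$ coordinates. Any mixture of them has $\|\bar z-u\|_1\ge3/2$. Its shortfall is therefore at least $\frac{\delta}{12\rho}\sqrt{L/T}$, which proves the claim. ∎

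### A.7 Oscillation of Accumulated Multipliers

*Proof of Proposition 3.1.* Identify $\mathbb R^2$ with $\mathbb C$. For any integer $n\ge4k_1$, put

$$\omega=\frac{2\pi}n,\qquad\rho=\sin\frac\omega2,\qquad h=\frac\rho\beta,\qquad z_t=e^{\mathrm i\omega t},\qquad u_t=\frac{\mathrm i}2e^{\mathrm i\omega(t+1/2)} .$$

Let $\lambda^\circ=(1,1)+u_0$ and $\lambda_t=\lambda^\circ-u_t$. Then $\lambda^\circ\in[\frac12,\frac32]^2$, $|\lambda^\circ|<2$, $\lambda_0=(1,1)$, and $\lambda_t\in[0,2]^2$. Direct calculation gives

$$\lambda_{t+1}-\lambda_t=\beta h\,z_{t+1},\qquad\langle u_t,z_s\rangle=\tfrac12\sin\bigl(\omega(s-t-\tfrac12)\bigr). \tag{4}$$

**The instance.** Prompts are the points of $G_{n,\rho}$. Each has a position $z$, the corresponding convex combination of $z_0,\dots,z_{n-1}$. We name the vertex prompts by their positions. Define

$$C=\tau+hz,\qquad R=R_0+h\langle\lambda^\circ,z\rangle .$$

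Then $R^\star=R_0$, and the uniform grid point, which has $z=0$, attains $x^\star$. The Lagrangian at $\lambda_t$ equals $R_0+h\langle u_t,z\rangle$.

Use the plain rewriter, except that under the weights $(1,\lambda_t)$ each $z_s$ with $t-k_1<s\le t$ is sent to $z_{t+1}$. By (4), the score increases in $s$ for $t-k_1<s\le t+1$. Each exceptional rewrite thus gains at least $h\rho$, while every gap is at most $h$. Hence R1 holds. Positions move by at most $\max\{3,2k_1\}\rho$, so R2 holds with $\delta=6k_1h\rho$.

**The trajectory.** Start CAPO at $z_0$. By induction, its multipliers in round $t$ are $\lambda_t$, and its pool consists of the last $\min\{k_1,t+1\}$ of $z_0,\dots,z_t$. Indeed, every parent produces $z_{t+1}$, which ranks first. Retention keeps the most recent prompts, and (4) is the dual update, with no clipping.

Every evaluated prompt therefore has $z=(a,b)$ with $a^2+b^2=1$. Its shortfall is $h\max\{a,b,-\langle\lambda^\circ,z\rangle\}$. If $a,b<1/10$, one of them is at most $-1/\sqrt2$, and

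$$-\langle\lambda^\circ,z\rangle\ge\frac1{2\sqrt2}-\frac3{20}>\frac1{10}.$$

The shortfall is always at least $h/10=\delta/(60k_1\rho)$. ∎
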